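# Rounds Versus Message Length in Distributed Convex Optimization: The Exact Exponent in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

Abstract— **We determine how accurately a network can minimize a sum of Lipschitz convex functions of $M$ variables in $T$ rounds of $B$-bit messages, when local computation is unrestricted. For fixed $M$ and any fixed connected graph of diameter $D$, the best worst-case error is $\Theta(1)\cdot(\Theta(1)\,B^{-2/M})^{\lfloor T/D\rfloor}$, with constants independent of $T$ and $B$. The upper bound is attained deterministically. The lower bound holds for the expected error of every randomized protocol, with no oracle or span assumption. We also show that, for fixed $M$ and with shared randomness, one run of linear average consensus on $O(\epsilon^{-M/2}\log^3(1/\epsilon))$ numbers gives expected relative error $\epsilon$, whatever the number of agents. Finally, on a fixed graph with growing $M$, messages of polynomial length need $\Omega(D(M/\log M)^{1/3}\log(1/\epsilon))$ rounds to reach $\epsilon=M^{-a}$, for fixed $a\ge2$.**

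## I. INTRODUCTION

Networked systems often have to agree on a few decision variables, such as a meeting point or the location of a source, within a short time. Each round of negotiation then costs a delay, while the length of a packet may be a lesser concern. It is therefore natural to ask how many rounds can be saved by saying more in each of them.

Johansson, Keviczky, Johansson and Johansson [1] solve such problems by alternating subgradient steps with consensus negotiations, and they apply the method to rendezvous in the plane. They close by asking whether accuracy is better bought with more negotiations or with a smaller stepsize. They also point out that a consensus value is, in general, not an optimizer. Behind these two comments lie questions about all algorithms. How much accuracy can one negotiation buy? And what must the agents negotiate about if a single consensus run is to be enough?

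We answer both questions in fixed dimension. On a fixed graph, each crossing of the network by $B$-bit messages reduces the optimal worst-case error by a factor of order $B^{2/M}$. Thus $r$ crossings require, and suffice with, messages of order $\epsilon^{-M/(2r)}$ bits. For $r=1$ this length is reached, up to logarithmic factors, by plain averaging, with a number of entries that does not depend on the size of the network. These results concern communication only; we do not claim that the algorithms are computationally efficient.

Section II gives the model and relates it to earlier work. Section III describes two algorithms and proves their supporting lemmas. Section IV constructs hard instances and proves the three theorems. Section V applies them to the network of [1], and Section VI lists what remains open.

## II. PROBLEM FORMULATION

We study the problem

$$\begin{aligned}\underset{x}{\text{minimize}}\quad & f(x)=\sum_{i=1}^N f^i(x)\\ \text{subject to}\quad & x\in\mathcal X,\end{aligned}\tag{1}$$

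where $\mathcal X\subseteq\mathbb R^M$ is closed and convex, and the convex function $f^i:\mathbb R^M\to\mathbb R$ is known only to agent $i$. The $N\ge2$ agents are the nodes of a connected undirected graph $\mathcal G$ of diameter $D$. The optimal value is $f^\star$.

### A. Preliminaries

Norms are Euclidean, $\mathbb B$ is the closed unit ball, and $\mathcal P_{\mathcal X}$ is the projection on $\mathcal X$. For an ellipsoid $E$, we write $tE$ for its dilation by $t$ about its center.

*Assumption 1:* All subgradients of all $f^i$ at points of $\mathcal X$ have norm at most $C$. Problem (1) has an optimizer $x^\star$ within distance $R$ of a given point $x_0\in\mathcal X$.

*Definition 1:* A $(T,B)$-protocol has $T$ synchronous rounds. In each round, every agent sends a string of $B$ bits to each neighbor. Afterwards, agent $i$ outputs $x^i\in\mathcal X$. Its messages and output are arbitrary functions of $f^i$, the messages it has received in earlier rounds, and shared random bits. All agents know $\mathcal G,\mathcal X,x_0,C,R,T,B$ and their own index.

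*Definition 2:* The minimax error $\epsilon^\star(T,B)$ is the infimum of all $\epsilon$ for which some $(T,B)$-protocol guarantees

$$\mathbb E f(x^i)-f^\star\le\epsilon\,NCR,\qquad i=1,\dots,N,\tag{2}$$

on every instance in $\mathbb R^M$ satisfying Assumption 1.

We use the following published facts.

1) *Bronshtein's theorem* [11]. For every $d$ there is a constant $c_d$ such that, for $0<\delta\le1$, the class of convex 1-Lipschitz functions $[0,1]^d\to[-1,1]$ contains a $\delta$-net in the supremum norm with at most $2^{c_d\delta^{-d/2}}$ members.

2) *John's theorem* [12]. If $J$ is the ellipsoid of largest volume in a convex body $S\subset\mathbb R^M$, then $S\subseteq MJ$.

3) *Entropy inequalities* [19]. Call the relative entropy of a finite random variable from the uniform law, in nats, its *deficiency*. Conditioning on a $b$-bit string raises the expected deficiency by at most $b$. The deficiencies of disjoint groups of coordinates sum to at most the deficiency of the whole. Deficiency $\kappa$ implies total variation distance at most $\sqrt{\kappa/2}$ from the uniform law.

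For the upper bounds we first remove the constraint. Agent $i$ replaces $f^i$ by

$$\tilde f^i(x)=\inf_{z\in\mathcal X}\{f^i(z)+C\|x-z\|\}-f^i(x_0).\tag{3}$$

This function is convex and $C$-Lipschitz on $\mathbb R^M$, and it equals $f^i-f^i(x_0)$ on $\mathcal X$. Nonexpansiveness of the projection gives $\tilde f^i(\mathcal P_{\mathcal X}[x])\le\tilde f^i(x)$. Hence $x^\star$ minimizes $\sum_i\tilde f^i$ over $\mathbb R^M$, and projecting the final answer does not increase its error. In the algorithms we assume that (3) has been applied, and we drop the tilde.

### B. Subgradient Methods and Communication Bounds

The allocation of consensus steps within a given first-order scheme is studied in [1], [6], [7]. Lower bounds of order $1/\epsilon$ on the number of rounds or oracle calls are proved in [3]–[5]. They restrict the agents to an oracle or to linear spans, and they use a dimension that grows with $1/\epsilon$. They do not apply to agents that may transmit any description of their functions.

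Arbitrary protocols were considered by Tsitsiklis and Luo [2]. They showed that two agents need order $M\log(1/\epsilon)$ bits in total, and that a number polynomial in $M$ and $\log(1/\epsilon)$ suffices when the number of rounds is unlimited. See [8] for later bounds on total communication.

The closest work on limited interaction concerns linear programs with $n$ constraints. Building on Chan and Chen [9], Assadi, Karpov and Zhang [10] obtain roughly $n^{1/r}$ communication with $O(Mr)$ exchanges, and a lower bound $n^{\Omega(1/r)}$ for $r$ exchanges in the plane. These bounds show that the exponent is of order $1/r$, but they do not determine it or its dependence on $M$. The idea of nesting instances to force interaction comes from that line of work. We combine it with pointer chasing and round elimination [13], [14], through an embedding that uses all $M$ dimensions.

### C. Consensus Algorithms

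The linear consensus iteration is

$$y_{k+1}=Wy_k,\tag{4}$$

where agent $i$ holds the $i$-th component. We use the same condition on $W$ as [1].

*Assumption 2:* The matrix $W$ is symmetric, its off-diagonal entries vanish outside the edges of $\mathcal G$, $W\mathbf 1=\mathbf 1$, and $\|W-\mathbf 1\mathbf 1^\intercal/N\|\le\gamma$ with $0<\gamma<1$.

Averaging tables of function values on a grid solves (1) with order $\epsilon^{-M}$ entries. Averaging polynomial coefficients has been proposed for $M=1$ in [15], and multiresolution sampling for one-shot statistical learning in [16]. Bronshtein's theorem describes one function with $O(\epsilon^{-M/2})$ bits, but such descriptions cannot be added. We will construct descriptions of nearly this length that can be added, using the Count-Min sketch [17] and multilevel Monte Carlo [18] as tools.

## III. NEGOTIATION ALGORITHMS

### A. Repeated Localization

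The first algorithm repeatedly zooms in on a near-optimal set. The difficulty is that the functions may be very steep just outside this set, relative to the accuracy already reached. The agents therefore truncate their slopes before describing their functions. We show that the truncation has no effect where it matters.

*Definition 3:* A *frame* consists of an ellipsoid $E$, a number $\Delta>0$, and affine functions $\ell^1,\dots,\ell^N$, all known to every agent, such that

$$|f^i-\ell^i|\le\Delta\ \text{ on }E\ \text{ for all }i,\qquad f\le f^\star+\Delta\ \text{ on }E,\qquad x^\star\in 2ME.\tag{5}$$

The choice $E=x_0+R\mathbb B$, $\Delta=2NCR$, $\ell^i=0$ is a frame. One *stage* turns a frame into a new one. To describe it, change coordinates and units so that $E=\mathbb B$ and $\Delta=1$. Fix $0<\eta\le1/N$ and put

$$\theta=N\eta,\qquad\Lambda=30M^2N,\qquad\Omega=2M\mathbb B.$$

1) Agent $i$ forms $\psi^i=f^i-\ell^i$ and its truncation
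$$\bar\psi^i(x)=\inf_z\{\psi^i(z)+\Lambda\|x-z\|\}.$$

2) From an agreed finite net it picks a convex function $\hat\psi^i$ with $|\hat\psi^i-\bar\psi^i|\le\eta$ on $\Omega$. The index of $\hat\psi^i$ is sent to all agents.

3) Every agent computes $\hat f=\sum_i(\hat\psi^i+\ell^i)$, the set
$$S=\{x\in\Omega:\hat f(x)\le\min_\Omega\hat f+3\theta\},$$
and the ellipsoid $J$ of largest volume in $S$.

4) The new frame has $E'=\frac12J$ and $\Delta'=6\theta$. Its $i$-th affine function is a best uniform affine approximation of $\hat\psi^i+\ell^i$ on $E'$, chosen by a common rule.

Since $|\psi^i|\le1$ on $\mathbb B$, a supporting affine function of $\psi^i$ at $0$ has slope of norm at most $2$. It is therefore also a minorant of $\bar\psi^i$. Thus $\bar\psi^i$ is finite, convex and $\Lambda$-Lipschitz, and

$$-1-2\|x\|\le\bar\psi^i(x)\le\psi^i(x).\tag{6}$$

By Bronshtein's theorem on a cube containing $\Omega$, the index in step 2 takes at most $c(\Lambda/\eta)^{M/2}$ bits, where $c\ge1$ depends only on $M$.

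The first lemma shows that large individual slopes cannot cancel each other.

*Lemma 1:* Let $\chi^i=\psi^i$ for all $i$, or $\chi^i=\bar\psi^i$ for all $i$. Let $x\in\Omega$ and $g^i\in\partial\chi^i(x)$, and suppose that $\|\sum_i(g^i+\nabla\ell^i)\|\le G$. Then

$$\sum_i\|g^i\|\le9MN+2MG.$$

*Proof:* Apply the subgradient inequality at a unit vector in the direction of $g^i$. This gives $1\ge\chi^i(x)+\|g^i\|-\langle g^i,x\rangle$. By (6),

$$\|g^i\|\le6M+\langle g^i,x\rangle.$$

By (5), the function $\sum_i\ell^i$ varies by at most $2N+1$ on $\mathbb B$, so its gradient has norm at most $N+\frac12$. Summing over $i$ yields $\sum_i\|g^i\|\le6MN+2M(G+N+\frac12)$, which implies the claim. ■

*Lemma 2:* A stage produces a frame. In the original units, it multiplies $\Delta$ by $6N\eta$.

*Proof:* We use two properties of the truncation.

(a) If $g\in\partial\psi^i(x)$ and $\|g\|\le\Lambda$, then $\bar\psi^i(x)=\psi^i(x)$ and $g\in\partial\bar\psi^i(x)$. Indeed, the corresponding supporting function is a minorant of $\bar\psi^i$.

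(b) If $g\in\partial\bar\psi^i(x)$ and $\|g\|<\Lambda$, then $\bar\psi^i(x)=\psi^i(x)$. Indeed,
$$\psi^i(z)+\Lambda\|x-z\|\ge\bar\psi^i(x)+(\Lambda-\|g\|)\|x-z\|,$$
so every minimizing sequence in the definition of $\bar\psi^i(x)$ tends to $x$.

Let $\bar f=\sum_i(\bar\psi^i+\ell^i)$. Since $0\in\partial f(x^\star)$, the sum rule and Lemma 1 with $G=0$ show that (a) applies at $x^\star$ for every $i$. Therefore $\bar f(x^\star)=f^\star$, $0\in\partial\bar f(x^\star)$, and $f^\star\le\bar f\le f$ everywhere. As $|\hat f-\bar f|\le\theta$ on $\Omega$, we obtain

$$\{x\in\Omega:\bar f(x)\le f^\star+\theta\}\subseteq S\subseteq\{x:\bar f(x)\le f^\star+5\theta\}.\tag{7}$$

By (5) and convexity, $S$ contains both $x^\star$ and the ball $(1-\theta)x^\star+\theta\mathbb B$. John's theorem gives $x^\star\in S\subseteq MJ=2ME'$, which is the last condition in (5).

The ellipsoid $MJ$ contains a ball of radius $\theta$, and by symmetry a concentric one. Hence, for each $x\in E'$, the ball of radius $\theta/(2M)$ about $x$ lies in $J\subseteq S$. By (7) and $\bar f\ge f^\star$, every subgradient of $\bar f$ at $x$ has norm at most $10M$. The sum rule and Lemma 1 now provide $g^i\in\partial\bar\psi^i(x)$ with

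$$\|g^i\|\le9MN+20M^2<\Lambda.$$

By (b), $\bar\psi^i=\psi^i$ on $E'$. Consequently,

$$f\le f^\star+5\theta,\qquad|\hat\psi^i+\ell^i-f^i|\le\eta\qquad\text{on }E'.\tag{8}$$

This gives the second condition in (5).

Let $o$ be the center of $E'$, and let $t^i$ be a supporting affine function of $f^i$ at $o$. For $x\in E'$, add the nonnegative quantities $f^j-t^j$ over all $j$, at both $x$ and $2o-x$. This gives

$$0\le f^i(x)-t^i(x)\le f(x)+f(2o-x)-2f(o)\le10\theta.$$

Thus $f^i$ is within $5\theta$ of an affine function on $E'$. By (8), the affine function chosen in step 4 is within $5\theta+2\eta\le6\theta$ of $f^i$ on $E'$. This is the first condition in (5). ■

### B. Descriptions That Can Be Added

The second algorithm has access only to the sum of the agents' vectors. Let $\mathcal F$ be the class of convex 1-Lipschitz functions $[0,1]^M\to[-1,1]$, and let $h=2^{-k}$ with $k\ge1$. In this subsection, implied constants depend only on $M$.

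Write $I_j^t$ for piecewise linear interpolation in coordinate $j$ with mesh $t$, and put $I^t=I_1^t\cdots I_M^t$. These operators do not increase the supremum norm, and

$$\mathrm{Id}-I^t=\sum_{j=1}^MI_1^t\cdots I_{j-1}^t(\mathrm{Id}-I_j^t).\tag{9}$$

The next lemma shows that an interpolation residual is cheaper to describe than the function itself.

*Lemma 3:* Let $M\ge2$ and $\delta=2^{-l}h$ for an integer $l\ge0$. For each $j$, the functions $(\mathrm{Id}-I_j^h)\psi$, $\psi\in\mathcal F$, can be encoded to uniform accuracy $3\delta$ with $O(h\,\delta^{-(M+1)/2})$ bits.

*Proof:* Take $j=1$, write $x=(t,x')$, and let $s=\delta/h$. For $p\in s\mathbb Z\cap[-1,1]$ define

$$\chi_p(x')=\min_{0\le t\le1}\{\psi(t,x')-pt\},\qquad\tilde\psi(t,x')=\max_p\{pt+\chi_p(x')\}.$$

Fix $x'$ and let $t_p$ attain the minimum. The points $t_p$ are nondecreasing in $p$, and we may take $t_{-1}=0$ and $t_1=1$. The line $pt+\chi_p(x')$ supports both $\psi$ and $\tilde\psi$ at $t_p$. On $[t_p,t_{p+s}]$, both functions therefore have slopes in $[p,p+s]$. It follows that $\psi-\tilde\psi$ is $s$-Lipschitz in $t$, and

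$$|(\mathrm{Id}-I_1^h)(\psi-\tilde\psi)|\le sh=\delta.$$

Each of the $2/s+1$ functions $\chi_p$ is convex, 1-Lipschitz and bounded by $2$ on $[0,1]^{M-1}$. By Bronshtein's theorem, it can be encoded to accuracy $\delta$ with $O(\delta^{-(M-1)/2})$ bits. Using these approximations changes $\tilde\psi$ by at most $\delta$, and its residual by at most $2\delta$. ■

*Lemma 4:* Let $\psi^1,\dots,\psi^N\in\mathcal F$ and $\psi=\frac1N\sum_i\psi^i$. Using shared random bits, agent $i$ can form from $\psi^i$ an integer vector with $O(k^3h^{-M})$ entries, each of magnitude $O(kh^{-2})$, with the following property. With probability at least $1-h^2$, the sum of the vectors yields $\psi$ to within $O(h^2)$ at all points of the grid of mesh $h^2$.

*Proof:* We first allow real entries. In the first part of its vector, each agent lists its values on the grid of mesh $h$. The sum determines $I^h\psi$. The second part depends on the dimension.

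*Case $M\le2$.* On the grid of mesh $h^2$,

$$\psi=I^h\psi+\sum_{t\in\{h/2,\,h/4,\dots,h^2\}}I^t(\mathrm{Id}-I^{2t})\psi.$$

The sum has $k$ terms. By (9), it suffices to know each array $(I_j^{2t}-\mathrm{Id})\psi$, on the grid of mesh $t$, to within $h^2/k$.

Every entry of this array is either zero or $t/2$ times an increment of slope in direction $j$. The entries are therefore nonnegative, and their sum along a line in direction $j$ is at most $t$. Their total is at most $2t^{2-M}\le2h^{2-M}$.

Assign the grid points independently and uniformly to $4kh^{-M}$ buckets, using the shared bits. Each agent lists the bucket sums of its own array. By linearity, the sum of the vectors gives the bucket sums for $\psi$. The bucket containing a given point overestimates that point's entry, by at most $h^2/(2k)$ in expectation. The excess is thus at most $h^2/k$ with probability at least $1/2$.

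Repeat this independently $O(k)$ times and take the smallest estimate. By a union bound, all entries of all arrays are then accurate with probability at least $1-h^2$. The total length is $O(k^3h^{-M})$.

*Case $M\ge3$.* By (9), it suffices to estimate the average of $\rho^i=(\mathrm{Id}-I_j^h)\psi^i$ for each $j$. For $l=0,\dots,k$, let $\rho_l^i$ be the approximation from Lemma 3 with $\delta_l=2^{-l}h$, and put $\rho_{-1}^i=0$. Since $|\rho^i|\le h$, we have

$$|\rho_l^i-\rho_{l-1}^i|\le9\delta_l,\qquad|\rho_k^i-\rho^i|\le3h^2.$$

For level $l$, reserve $n_l=L\delta_l^2/h^4$ slots in the vector, where $L$ is an integer chosen below. Each slot is assigned to an independent, uniformly random agent. That agent writes the bits encoding $\rho_l^i$ and $\rho_{l-1}^i$, and all other agents write zeros. The sum reveals every slot.

Average the differences $\rho_l^i-\rho_{l-1}^i$ over the slots of level $l$, and add over $l$. The result has mean $\frac1N\sum_i\rho_k^i$. Moreover, $\sum_l81\delta_l^2/n_l=81(k+1)h^4/L$. By Hoeffding's inequality, the deviation at a given point exceeds $h^2$ with probability at most

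$$2\exp\big(-L/(162(k+1))\big).$$

A choice $L=O(k^2)$ makes this small enough for a union bound over the grid and over $j$. Since $\delta_l\ge h^2$ and $M\ge3$, the total length is

$$O\Big(\sum_ln_l\,h\,\delta_l^{-(M+1)/2}\Big)=O\Big(Lh^{-3}\sum_l\delta_l^{(3-M)/2}\Big)=O(k^3h^{-M}).$$

In both cases, the entries that are not bits are bounded by $2$. Round them to multiples of $h^2/k$ and express them in that unit. This changes the final estimate by $O(h^2)$. ■

## IV. CONVERGENCE ANALYSIS AND LOWER BOUNDS

We first turn a game of following pointers into instances of (1). We then treat fixed dimension, growing dimension, and a single consensus run.

### A. Hard Instances

Fix integers $r\ge0$, $b\ge1$ and $q\ge2$. A *word* is $w=(w_1,\dots,w_{r+1})$, with $w_l\in\{1,\dots,q\}$ for $l\le r$ and $w_{r+1}\in\{1,2\}$. A *table* at level $l$ prescribes $w_l$ for every prefix $(w_1,\dots,w_{l-1})$. The tables are *layered* if each prescription depends only on the last symbol of the prefix. Exactly one word $w^\star$ obeys all tables.

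Player 1 holds the tables of the odd levels, and Player 2 those of the even levels. In each of $r$ exchanges, the players simultaneously send each other $b$ bits. The player who does not hold level $r+1$ then guesses $w^\star_{r+1}$.

The next lemma adapts the arguments of [13], [14]. We prove it because we need simultaneous messages and, in part 1, an alphabet whose size does not depend on $r$.

*Lemma 5:* Let the free entries of the tables be independent and uniform.

1) For general tables and $q=2304\,b$, the guess is wrong with probability at least $2^{-r-2}$.

2) For layered tables, $r\ge1$ and $q=64r^4b$, it is wrong with probability at least $1/4$.

*Proof:* We may fix the players' random bits. In exchange $t$, let the holder of level $t$ also announce $w_t^\star$. Conditioned on everything sent, the two inputs remain independent.

1) We prove a stronger statement by induction on $r$. The inputs may be any independent random variables that include the tables. We require only that the tables of the first player, who holds the top level, have deficiency at most $1/32$, and that those of the second have deficiency at most $8b$.

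The top symbol $c$ is then within total variation distance $1/8$ of uniform, and it is independent of the second player's input. This proves the case $r=0$.

For $r\ge1$, let $Z_1,Z_2$ be the first messages. Call the table entries whose prefixes begin with $c'$ the *branch* of $c'$. Given $Z_2$, the deficiencies of the second player's $q$ branches have expected sum at most $9b$. A uniformly chosen branch therefore has deficiency above $1/32$ with probability at most $288b/q=1/8$. For the branch of $c$, this probability is at most $1/4$. Further conditioning on $(c,Z_1)$ does not change the law of the second player's input.

By the chain rule, the first player's entries below the top level have expected deficiency at most $b+1/32$ given $(c,Z_1)$. The deficiency of that player's branch of $c$ thus exceeds $8b$ with probability at most $1/4$.

With probability at least $1/2$, the induction hypothesis applies in the branch of $c$, with the roles exchanged. This proves the claim.

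2) Let $\Pi_t$ be everything sent in the first $t$ exchanges. Let $\sigma_t$ be the expected total variation distance from uniform of $w^\star_{t+1}$ given $\Pi_t$. Then $\sigma_0=0$.

For $t\ge1$, let $\Pi'$ consist of $\Pi_{t-1}$ and the $t$-th message of the holder of level $t+1$. By conditional independence, that player's tables have the same law given $\Pi_t$ as given $\Pi'$. Likewise, $w_t^\star$ has the same law given $\Pi'$ as given $\Pi_{t-1}$.

Let $\beta(\Pi',c)\in[0,1]$ be the distance from uniform of entry $c$ at level $t+1$, given $\Pi'$. With $H$ denoting entropy, the entropy inequalities and Jensen's inequality give

$$\sigma_t=\mathbb E\,\beta(\Pi',w_t^\star)\le\sigma_{t-1}+\frac1q\sum_c\mathbb E\,\beta(\Pi',c)\le\sigma_{t-1}+\sqrt{\frac{H(\Pi')}{2q}}.$$

Since $\ln q\le4r+b$, we have $H(\Pi')\le r(2b+\ln q)\le8r^2b$. Each increment is at most $1/(4r)$, so $\sigma_r\le1/4$. Given $\Pi_r$, the guesser's input is independent of $w^\star_{r+1}$. The guess is therefore right with probability at most $1/2+\sigma_r\le3/4$. ■

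Now assign a vector $u_{l,c}\in\mathbb R^M$ to each symbol $c$ at each level $l$. The vectors within a level are distinct, and

$$\sum_l\max_c\|u_{l,c}\|\le1.\tag{10}$$

A *level-$l$ difference* is a vector $u_{l,c}-u_{l,c'}$ with $c\ne c'$. For some $0<\zeta\le1/2$, we require

$$\|d^+\|\le(1-\zeta)\|d\|,\qquad\sum_{j>l}\max_c|\langle d,u_{j,c}\rangle|\le\frac\zeta{16}\|d\|^2\tag{11}$$

for every $l\le r$, every level-$l$ difference $d$, and every level-$(l+1)$ difference $d^+$. Put $\delta=\|u_{r+1,1}-u_{r+1,2}\|$.

*Lemma 6:* Assume (10) and (11), and suppose that $\zeta=1/2$ or that the tables are layered. The players can build convex functions $F^1,F^2$, each from that player's own tables, such that:

1) their subgradients on $\mathbb B$ have norm at most $2$;

2) $F^1+F^2$ has minimum $0$, attained in $\mathbb B$;

3) a fixed rule recovers $w^\star$ from any $x$ with $F^1(x)+F^2(x)<\zeta^3\delta^2/32$.

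*Proof:* For a word $w$, abbreviate $u_l=u_{l,w_l}$, and let $s_l=(-1)^l$. Define a point, a slope and a value by

$$x_w=\sum_lu_l,\qquad g_w=\sum_ls_lu_l,\qquad v_w=\sum_ls_l\Big(\tfrac12\|u_l\|^2+\sum_{j>l}\langle u_l,u_j\rangle\Big).$$

We show that these data are convex on the words allowed by Player 1, and concave on those allowed by Player 2.

For another word $w'$, put $u_l'=u_{l,w_l'}$ and $d_l=u_l'-u_l$. Expanding the inner products gives

$$\begin{aligned}V(w,w')&:=v_{w'}-v_w-\langle g_w,x_{w'}-x_w\rangle\\&=\sum_l\Big(\tfrac{s_l}2\|d_l\|^2+\sum_{j>l}\langle d_l,\,s_lu_j'-s_ju_j\rangle\Big).\end{aligned}$$

By (11), the $l$-th term equals $s_la_l\|d_l\|^2/2$ for some $a_l\in[1-\zeta/4,\,1+\zeta/4]$.

Let $l$ be the first level at which $w$ and $w'$ differ. The first inequality in (11) gives $\|d_j\|\le(1-\zeta)^{j-l}\|d_l\|$ for $j\ge l$, and also $\|d_l\|\ge\delta$. The second gives $\langle d_l,x_{w'}-x_w\rangle\ge\|d_l\|^2/2$. Hence

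$$\delta/2\le\|x_{w'}-x_w\|\le\|d_l\|/\zeta.\tag{12}$$

Suppose that both words obey the tables of the same player. Then level $l$ belongs to the other player. We claim that

$$s_lV(w,w')\ge\zeta\|d_l\|^2/4.\tag{13}$$

If $\zeta=1/2$, summing a geometric series gives

$$s_lV(w,w')\ge\tfrac12\|d_l\|^2\big(\tfrac78-\tfrac98\cdot\tfrac13\big)=\tfrac14\|d_l\|^2.$$

If the tables are layered, a nonzero term of the unfavorable sign at level $j+1$ can occur only when $d_j\ne0$. Pair the levels $j$ and $j+1$ for $j=l,l+2,\dots$, treating a missing last level as zero. Each pair contributes at least

$$\tfrac12\|d_j\|^2\big[(1-\tfrac\zeta4)-(1+\tfrac\zeta4)(1-\zeta)^2\big]\ge\tfrac\zeta4\|d_j\|^2$$

to $s_lV(w,w')$. This proves (13).

Put $\tau=\zeta^3/4$. By (12) and (13), $V(w,w')\ge\tau\|x_{w'}-x_w\|^2$ for words obeying Player 1. For words obeying Player 2, $V(w,w')\le-\tau\|x_{w'}-x_w\|^2$. Define

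$$\begin{aligned}F^1(x)&=\max_{w\text{ obeys Player 1}}\big\{v_w+\langle g_w,x-x_w\rangle+\tau\|x-x_w\|^2\big\},\\F^2(x)&=\max_{w\text{ obeys Player 2}}\big\{-v_w-\langle g_w,x-x_w\rangle+\tau\|x-x_w\|^2\big\}.\end{aligned}$$

The bounds on $V$ with $w'=w^\star$ show that $F^1(x_{w^\star})=v_{w^\star}=-F^2(x_{w^\star})$. Choosing $w=w^\star$ in both maxima gives

$$F^1(x)+F^2(x)\ge2\tau\|x-x_{w^\star}\|^2.$$

By (10), $\|x_w\|\le1$ and $\|g_w\|\le1$. Properties 1 and 2 follow, since $1+4\tau\le2$. Under the condition in property 3, $\|x-x_{w^\star}\|<\delta/4$. By (12), the point $x_w$ nearest to $x$ then identifies $w^\star$. ■

*Lemma 7:* Let $r=\lfloor T/D\rfloor$ and $b=N^2B$. Suppose that Lemma 6 applies, and that every strategy in the game errs with probability at least $\pi$. Then

$$\epsilon^\star(T,B)\ge\frac{\pi\zeta^3\delta^2}{64N}.$$

*Proof:* Take $\mathcal X=R\mathbb B$ and $x_0=0$. Give the functions $\frac{CR}2F^1(x/R)$ and $\frac{CR}2F^2(x/R)$ to two agents at distance $D$, and give the zero function to all others. Assumption 1 holds.

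Each player simulates one of the two agents. In exchange $t$, the player sends all messages that this agent emits in rounds $(t-1)D+1,\dots,tD$. These occupy at most $D(N-1)B\le b$ bits.

Information travels one edge per round. A message emitted in round $s$ therefore depends on the other player's function only through that player's messages up to round $s-D$. Those have already been exchanged, and the remaining agents have known functions. So the simulation is possible. Similarly, the final outputs of the two agents require the other player's messages only up to round $T-D+1\le rD$.

The guesser applies the rule of Lemma 6 to its agent's output. A wrong guess implies an error of at least $CR\zeta^3\delta^2/64$. Averaging over the tables proves the claim. ■

### B. Fixed Dimension

We can now state the main result.

*Theorem 1:* There is a constant $K_M$, depending only on $M$, such that the following holds on every connected graph with $N\ge2$ nodes and diameter $D$. For all $T\ge0$ and $B\ge1$, with $r=\lfloor T/D\rfloor$,

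$$\frac{2^{-11}}N\Big(2^{-13}(2304N^2B)^{-2/M}\Big)^r\ \le\ \epsilon^\star(T,B)\ \le\ 2\Big(K_MN^2(N/B)^{2/M}\Big)^r.$$

The upper bound is attained by a deterministic protocol in which all agents output the same point.

*Proof:* For the upper bound, let $c$ be the constant in Section III-A, and set $\eta=\Lambda(2cN/B)^{2/M}$. Then $6N\eta=K_MN^2(N/B)^{2/M}$ with $K_M=180M^2(2c)^{2/M}$. If this number is at least $1$, the agents output $x_0$.

Otherwise $B>2N$, and an index takes at most $B/(2N)\le\lfloor B/N\rfloor$ bits. Divide each message into $N$ fields, one for each agent. Flooding delivers all indices to all agents in $D$ rounds, so $r$ stages can be run. By Lemma 2, the final frame has $\Delta=2NCR(6N\eta)^r$. The agents output the projection of its center on $\mathcal X$.

For the lower bound, let $q=2304N^2B$ and $\lambda=q^{-1/M}/64$. By comparison of volumes, a maximal $q^{-1/M}$-separated subset of $\mathbb B$ has at least $q$ points $z_1,\dots,z_q$. Put

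$$u_{l,c}=\tfrac12\lambda^{l-1}z_c\qquad(l\le r),$$

and let the two vectors at level $r+1$ be opposite, each of norm $\lambda^r/2$. Then (10) holds and $\delta=\lambda^r$.

For $l\le r$, a level-$l$ difference has norm at least $32\lambda^l$. A level-$(l+1)$ difference has norm at most $\lambda^l$, and $\sum_{j>l}\max_c\|u_{j,c}\|\le\lambda^l$. Thus (11) holds with $\zeta=1/2$. Part 1 of Lemma 5 and Lemma 7 give

$$\epsilon^\star(T,B)\ge\frac{2^{-r-2}\lambda^{2r}}{512N},$$

which is the stated bound. ■

*Remark 1:* For a fixed graph and fixed $M$ and $T$, Theorem 1 gives

$$\epsilon^\star(T,B)=\Theta\big(B^{-2\lfloor T/D\rfloor/M}\big),$$

with no logarithmic gap. Since its constants do not depend on $T$, it also determines the least number of rounds needed for accuracy $\epsilon<1$. For a fixed graph and fixed $M$, this number is

$$(1+o(1))\,\frac{MD}2\cdot\frac{\log(1/\epsilon)}{\log B}+O(D),$$

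where $o(1)\to0$ as $B\to\infty$, uniformly in $\epsilon$.

### C. Growing Dimension

When $M$ is large compared with $\log B$, Theorem 1 still allows each crossing of the network to gain a large constant factor. Another choice of vectors shows that the gain is in fact close to one.

*Theorem 2:* Let $r=\lfloor T/D\rfloor\ge1$. If $0<\zeta\le1/4$ and $M\zeta^3\ge160\ln(128r^5N^2B)$, then

$$\epsilon^\star(T,B)\ge\frac{\zeta^5(1-2\zeta)^{2r}}{64N}.$$

*Proof:* Let $q=64r^4N^2B$. There are at most $n=128r^5N^2B$ pairs $(l,c)$. Choose $p=\lceil1/\zeta\rceil\le5/(4\zeta)$ disjoint blocks of coordinates, each of size

$$M'=\lfloor M/p\rfloor\ge2M\zeta/5\ge64\zeta^{-2}\ln n.$$

Let $z_{l,c}$ have independent random entries $\pm1/\sqrt{M'}$ in block $l\bmod p$, and zeros elsewhere. By Hoeffding's inequality, two of these unit vectors have an inner product exceeding $\zeta/4$ in magnitude with probability at most $2/n^2$. We can therefore fix a choice in which this happens for no pair.

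Put $\lambda=1-2\zeta$, $\alpha_l=2\zeta\lambda^{l-1}$ and $u_{l,c}=\alpha_lz_{l,c}$. Then (10) holds, and every level-$l$ difference satisfies

$$2(1-\zeta/4)\alpha_l^2\le\|d\|^2\le2(1+\zeta/4)\alpha_l^2.$$

It follows that $\|d^+\|/\|d\|\le(1-2\zeta)(1+\zeta/2)\le1-\zeta$.

Among the later levels, only $l+p,l+2p,\dots$ use the same block as level $l$. Since $\lambda^p\le e^{-2}$,

$$\sum_{j>l}\max_c|\langle d,u_{j,c}\rangle|\le\frac\zeta2\,\alpha_l^2\,\frac{\lambda^p}{1-\lambda^p}\le\frac{\zeta\alpha_l^2}{12}\le\frac\zeta{16}\|d\|^2.$$

Thus (11) holds, and $\delta^2\ge4\zeta^2\lambda^{2r}$. Part 2 of Lemma 5 and Lemma 7 finish the proof. ■

*Remark 2:* Fix the graph, let $B$ be polynomial in $M$, and let $\epsilon=M^{-a}$ for fixed $a\ge2$. If $r\le M$, we can take $\zeta=\Theta((\log M/M)^{1/3})$. Theorem 2 then forces $r\ge\ln(\zeta^5/(64N\epsilon))/(6\zeta)$. Whether or not $r\le M$, we obtain

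$$T=\Omega\big(D(M/\log M)^{1/3}\log(1/\epsilon)\big).$$

This covers protocols that exchange Hessians, higher derivatives of fixed order, or polynomially many cutting planes, each with polynomially many bits. We do not know whether the exponent $1/3$ is optimal.

### D. A Single Consensus Run

The protocol of Theorem 1 gives every agent its own field in the message. For one exchange this is unnecessary, and iteration (4) suffices.

*Theorem 3:* Let Assumptions 1 and 2 hold, and let $0<\epsilon\le1/2$. Implied constants depend only on $M$.

1) Using shared random bits, each agent can form an integer vector with
$$m=O\big(\epsilon^{-M/2}\log^3(1/\epsilon)\big)$$
entries of magnitude $O(\epsilon^{-2})$, with the following property. After (4) has been applied to each entry, in exact arithmetic, for
$$\varphi=\left\lceil\frac{O(\log(N/\epsilon))}{\log(1/\gamma)}\right\rceil$$
iterations, all agents compute the same point of $\mathcal X$, and it satisfies (2).

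2) Consider any scheme in which each agent forms a vector in $\{-Q,\dots,Q\}^m$, with $m,Q\ge1$, from its own function and shared random bits. Suppose that its output depends only on these data and on the sum of all the vectors. If the scheme guarantees (2), then
$$m\log(2NQ+1)=\Omega(\epsilon^{-M/2}).$$

*Proof:* 1) After applying (3), the functions

$$\psi^i(z)=\frac{f^i(x_0+R(2z-\mathbf 1))}{2\sqrt M\,CR},\qquad z\in[0,1]^M,$$

belong to $\mathcal F$, and the cube contains a point corresponding to $x^\star$. Form the vectors of Lemma 4, and let $Q$ bound their entries.

After $\varphi$ iterations, each agent knows each average to within $\gamma^\varphi\sqrt N\,Q$. Once this is below $1/(2N)$, multiplying by $N$ and rounding recovers the sum exactly. The agents minimize the resulting estimate over the grid of mesh $h^2$, break ties by a common rule, and project the corresponding point on $\mathcal X$.

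The error is $O(h^2)NCR$ when the estimate of Lemma 4 succeeds, and $O(1)NCR$ otherwise. Its expectation is therefore $O(h^2)NCR$. Choose $h^2$ of order $\epsilon$, with a sufficiently small constant.

2) Use the vectors from the proof of Theorem 1 with $r=1$, $b=\lceil m\log_2(2NQ+1)\rceil$ and $q=2304b$. Give each of the two scaled functions in Lemma 7 to $\lfloor N/2\rfloor$ agents, and give the zero function to any remaining agent.

The players simulate the scheme in one exchange, by sending the sums of their own agents' vectors. Lemmas 5 and 6 give

$$\epsilon\ge\frac{\lfloor N/2\rfloor}N\,2^{-24}(2304b)^{-2/M}.$$

Since $\lfloor N/2\rfloor\ge N/3$, the claim follows. ■

## V. EXAMPLE

The rendezvous example in [1] has three agents on a line and a meeting point in the plane, so $M=2$ and $D=2$. Allow arbitrary costs satisfying Assumption 1. Theorem 1 then gives the following message lengths as $\epsilon\to0$.

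| Rounds $T$ | Bits per message, necessary and sufficient |
|---|---|
| 0 or 1 | no length suffices |
| 2 or 3 | $\Theta(\epsilon^{-1})$ |
| 4 or 5 | $\Theta(\epsilon^{-1/2})$ |
| 6 or 7 | $\Theta(\epsilon^{-1/3})$ |

Halving the number of crossings squares the required length, and an incomplete crossing does not improve its order.

The consensus matrix of that example has $\gamma=3/4$. By Theorem 3, one run of $O(\log(1/\epsilon))$ iterations on $O(\epsilon^{-1}\log^3(1/\epsilon))$ numbers finds a meeting point with expected relative error $\epsilon$. The same number of entries suffices for any number of agents in the plane.

## VI. CONCLUSIONS AND FUTURE WORK

For a fixed network and a fixed dimension, we have determined the value of a negotiation. Every $D$ rounds of $B$-bit messages reduce the minimax error by a factor of order $B^{2/M}$. The algorithm rescales a near-optimal set and truncates slopes. The matching lower bound embeds a pointer chase in data that are convex for one agent and concave for another. We have also shown that one consensus value can determine an approximate optimizer, with a vector length that is optimal up to factors logarithmic in $N$ and $1/\epsilon$.

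Three questions remain. First, the constants in Theorem 1 depend polynomially on $N$, and we have not determined the right dependence. Second, Theorem 3 treats one consensus run. We do not know whether $r$ runs of linear averaging can reach length $\epsilon^{-M/(2r)}$, up to logarithmic factors, uniformly in $N$. Third, in growing dimension we have only the lower bound of Theorem 2, and the optimal number of rounds with messages of polynomial length is not settled here.
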